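# Whom to invite first? Order and a 1/e law in the secretary problem with missing observations

Claude

*Autonomous unpublished manuscript*

**Abstract** An employer invites $N$ applicants to interview, one at a time. Some are unavailable, and these can be neither ranked nor hired. The values of the applicants are i.i.d. and independent of availability. We let the chances of being available differ, and ask in which order the invitations should be sent and how much a bad order can cost. When availability is independent, or more generally follows a proportional odds law, inviting the least likely applicants first is optimal among all adaptive orders, and the reverse order is the worst. This holds for every bounded reward that ignores the names of the applicants and the timing of refusals. When availability is independent, or more generally strongly Rayleigh, a sharp $1/e$ law holds under every non-anticipating order. An explicit rule hires the best available applicant with probability at least $1/e$, given that someone is available. A second rule hires the best of all the applicants with probability at least $1/e$, given that he is available. For independent availability and any fixed order, we find the optimal values of these conditional probabilities up to $O(\mu^{-3/2})$, where $\mu$ is the expected number of available applicants. To this accuracy, the largest possible gap between the best and the worst order is $1/(2e^2\mu)$.

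*2010 Mathematics Subject Classification:* 60G40; 62L15.

*Key words and phrases:* secretary problem, missing observations, order selection, $1/e$ law, negative dependence.

## 1. Introduction

An employer (she) has a list of $N$ applicants (each referred to as he) and invites them to interview one by one. An applicant who is unavailable declines, and nothing is learned about his value. An available applicant is ranked against those interviewed before him and must be hired or rejected at once. In *Model One* the employer wants the best of all the applicants. In *Model Two* she wants the best of those who are available.

Ramsey [16] studied both models when each applicant is independently available with the same probability. The order of the invitations is then immaterial. In practice, an employer often knows that some applicants are more likely to come than others, and she decides whom to invite next. We ask which order she should use, and what she can still guarantee when the order is chosen against her. To our knowledge, neither question has been considered for these models.

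The classical problem, in which everyone is available, is treated by Gilbert and Mosteller [11]. Its value $V_N$ decreases to $1/e$. Smith [17] and Tamaki [18] allow applicants to be unavailable, but let the employer rank them all. Model Two was proposed in [18]. For equal probabilities, Ramsey [16] proves that the optimal hiring rule has a threshold form in Model One and conjectures the same for Model Two. Our arguments do not use this form.

When unavailable applicants cannot be ranked, the effective number of applicants is random. Presman and Sonin [15] showed that a random number of applicants can push the value below $1/e$. It can be arbitrarily small (Abdel-Hamid *et al.* [1]; see also Zhang and Jaillet [19]). Ramsey points out that his employer knows more than theirs, because she sees the refusals. In this respect his model resembles the Poisson model of Cowan and Zabczyk [9], developed further by Bruss [7] and Derbazi [10]. The order of the invitations matters because it controls how early this information arrives.

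Order selection has mainly been studied for maximizing the expected value of one of several independent random variables. Hill [13] showed that a fixed order is then as good as an adaptive one, and Hill and Hordijk [14] found the best order for some special families. Agrawal *et al.* [2] proved that finding it is NP-hard even for three-point distributions. Here the rewards are not independent, but one simple order is optimal for a whole class of rewards at once (Theorem 2.2). The proof is a comparison of information in the spirit of Blackwell [4].

Several lower bounds of $1/e$ are known. The $1/e$ law of Bruss [6] allows any number of applicants, but requires i.i.d. arrival times (see Gnedin [12] for refinements). The bound of Bruss [8] for the odds theorem requires independent success indicators, and that of Allaart and Islas [3] concerns independent observed values. None of these covers an arbitrary order in our models. Arrivals need not be exchangeable, and the chance that an invitation produces a new best applicant depends on how many earlier invitations were accepted. Theorem 3.4 gives a $1/e$ law for every non-anticipating order, under independent or strongly Rayleigh availability.

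Section 2 derives the best and the worst order. Section 3 proves the $1/e$ law and then, for independent availability, a second-order expansion of the value that measures the effect of the order. Section 4 lists some open questions.

## 2. The Order of Invitations

Let $B_i=1$ if applicant $i$ is available and $B_i=0$ otherwise. The employer knows the law of $B=(B_1,\dots,B_N)$. Put $M=\sum_i B_i$ and $\mu=\mathbb EM>0$. The values of the applicants are i.i.d., continuous and independent of $B$.

The *history* consists of the answers to past invitations, together with the observations and decisions made at the interviews. An order is *non-anticipating* if each applicant to be invited is chosen using only the history and independent randomization. We imagine that the invitations continue after someone has been hired. A *candidate* is an interviewee who is better than all earlier interviewees.

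### 2.1. The Model

The history never distinguishes between the values of applicants who have not been interviewed. We may therefore take an i.i.d. vector $Z=(Z_1,\dots,Z_N)$, independent of $B$, give the value $Z_k$ to the $k$-th interviewee, and give $Z_{M+1},\dots,Z_N$ to the unavailable applicants. Both models are then instances of the following scheme.

A *selection problem* is specified by a random vector $Z$ independent of $B$, signals $Y_k$ that are functions of $Z$, and a bounded function $U$. At the $k$-th interview the employer sees $Y_k$ and takes an action $a_k$ from a finite set. Her reward is $U(M,Z,a_1,\dots,a_M)$. In Models One and Two, $Y_k$ is the relative rank of $Z_k$ among $Z_1,\dots,Z_k$. The scheme also covers observed values, rewards based on rank, and several vacancies.

In this section we assume that $B$ has a *proportional odds law*:

$$\mathbb P(B=b)=\kappa(b_1+\dots+b_N)\prod_{i=1}^N p_i^{b_i}q_i^{1-b_i},\qquad q_i=1-p_i, \tag{1}$$

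for some $p_i\in[0,1]$ and some function $\kappa\ge0$. The case $\kappa\equiv1$ is independent availability with probabilities $p_i$. Condition (1) also holds if the applicants are conditionally independent with odds $\xi p_i/q_i$, where $\xi>0$ is an unobserved random state of the market.

### 2.2. Form of the Optimal Order

**Lemma 2.1** *Assume (1) and let $p_i\le p_k$. Let the fixed orders $O$ and $O'$ agree, except that positions $n,n+1$ hold $i,k$ in $O$ and $k,i$ in $O'$. In any selection problem, every strategy for $O'$ can be matched by a randomized strategy for $O$ with the same expected reward.*

**Proof** Put $\alpha=p_iq_k$ and $\beta=p_kq_i$, so that $\alpha\le\beta$. Fix the answers at all positions other than $n$ and $n+1$. At these two positions, the patterns $00$ and $11$ have the same probabilities under both orders. By (1), there is a constant $C$ such that $10$ and $01$ have probabilities $C\alpha$ and $C\beta$ under $O$, and $C\beta$ and $C\alpha$ under $O'$. If $\beta=0$, the two laws coincide, so assume that $\beta>0$.

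The employer uses $O$ and keeps a fictitious list of answers. It copies the true list, except that the pattern $01$ at positions $n,n+1$ is rewritten as $10$ with probability $1-\alpha/\beta$. The fictitious list has the same law as the true list under $O'$. It is independent of $Z$ and contains $M$ ones.

She feeds this list and the signals to the given strategy for $O'$, and takes the actions that it prescribes. This can be done without delay. If $i$ is available, she enters a $1$ at once. If he is not, no action is due, so she can wait for the answer of $k$ before making either entry. Hence $(M,Z,a_1,\dots,a_M)$ has the same law as under $O'$. ■

**Theorem 2.2 (The best and the worst order.)** *Assume (1) with $p_1\le\dots\le p_N$, and consider any selection problem.*

1. *No non-anticipating order gives a higher optimal expected reward than the fixed order $1,2,\dots,N$.*
2. *If an opponent chooses a non-anticipating order, the employer can guarantee the optimal expected reward of the fixed order $N,N-1,\dots,1$.*

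**Proof** We use induction on $N$, the case $N=1$ being trivial. Suppose that applicant $i$ is invited first. Condition on his answer and, if he is available, on $Y_1$ and $a_1$. What remains is a selection problem with $N-1$ applicants. Its availability law has the form (1) with the same parameters $p_k$, and with $\kappa$ replaced by a multiple of $\kappa(\cdot+B_i)$.

For Part 1, the induction hypothesis shows that the employer can do no better than invite the others in increasing order, whatever she has seen. So she may as well use the fixed order that starts with $i$ and then increases. Move $i$ past $1,\dots,i-1$, one position at a time. By Lemma 2.1, none of these moves lowers the optimal reward.

For Part 2, the induction hypothesis shows that she can guarantee the optimal reward of the fixed order that starts with $i$ and then decreases. This order is obtained from $N,\dots,1$ by moving $i$ ahead of $i+1,\dots,N$, one position at a time. Again, none of these moves lowers the optimal reward. ■

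Thus the optimal order depends only on the ranking of the $p_i$. It does not depend on $\kappa$, on the reward, or on what is observed at an interview.

Let $A$ be the event that the employer's goal is attainable. In Model One, $A$ is the event that the best of all the applicants is available, so $\mathbb P(A)=\mu/N$. In Model Two, $A=\{M\ge1\}$. Put $\mathbb Q=\mathbb P(\,\cdot\mid A)$.

Given $B$, the best applicant is available with probability $M/N$, independently of the relative ranks at the interviews. So in Model One, $\mathbb Q$ weights the law of $B$ by $M/\mu$. In both models, the relative ranks keep their usual law given $B$, and

$$\mathbb P(\text{success})=\mathbb P(A)\,\mathbb Q(\text{the best available applicant is hired}). \tag{2}$$

**Corollary 2.3** *Assume (1). In both models, the optimal probability of success under the increasing order is at least $V_N\,\mathbb P(A)$.*

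**Proof** By Theorem 2.2, it suffices to reach this bound with a uniformly random order. We use the standard device of padding with inferior applicants. Let the optimal classical rule pass over the first $k$ of $N$ applicants, and hire the first candidate who appears after the $k$-th invitation.

Condition on $B\ne0$ and rank the unavailable applicants below all the available ones. The resulting sequence of $N$ ranks is a uniformly random permutation, and every candidate is a record in it. So whenever the classical rule selects the top of this ranking, our rule hires the best available applicant. This has probability $V_N$, and (2) completes the proof. ■

### 2.3. Example

Consider Model Two with three independent applicants and $(p_1,p_2,p_3)=(3/4,3/4,1)$. Then $M=1,2,3$ with probabilities $1/16$, $6/16$, $9/16$. If $M$ is $2$ or $3$, rejecting the first interviewee and hiring the next candidate succeeds with probability $1/2$. No rule does better in either case.

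Under the increasing order, the employer knows at her first interview whether $M=1$. Her probability of success is $\frac1{16}+\frac{15}{16}\cdot\frac12=\frac{17}{32}$.

Under the decreasing order, she meets applicant 3 knowing nothing about the others. Hiring him gives $\mathbb E(1/M)=14/32$ and rejecting him gives $15/32$. The two values $17/32$ and $15/32$ lie on opposite sides of $V_3=1/2$. So Corollary 2.3 does not extend to all orders.

## 3. Hiring under an Arbitrary Order

We now show that the weaker bound $\mathbb P(A)/e$ does extend to all non-anticipating orders. We drop (1) and assume instead that $B$ is *strongly Rayleigh*. This means that the polynomial $\mathbb E\prod_i z_i^{B_i}$ does not vanish when every $z_i$ has positive imaginary part.

This form of negative dependence was introduced by Borcea *et al.* [5]. It includes all independent laws and all determinantal laws with a Hermitian kernel. The only property that we take from [5] is that a strongly Rayleigh law remains so after conditioning on the values of some of its coordinates.

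### 3.1. The Optimality Equation

Consider a history containing $j\ge1$ interviews. Throughout Sections 3.1 and 3.2, probabilities and expectations are conditional on this history. Let $X=M-j$ be the number of available applicants not yet invited. Write

$$G(t)=\mathbb E\,t^X,\qquad \nu=\mathbb EX,\qquad m=j+\nu,\qquad H_n=\sum_{k=1}^n\frac1k.$$

Let $r$ be the $\mathbb Q$-probability that no further candidate appears. If the latest interviewee is a candidate, $r$ is the $\mathbb Q$-probability that he is the best available applicant. Let $s$ be the $\mathbb Q$-probability that exactly one further candidate appears. This is the chance of success from hiring the next candidate.

Given $M$, these two events have probabilities $j/M$ and $(j/M)(H_{M-1}-H_{j-1})$. Hence

$$\text{Model One:}\qquad r=\frac jm,\qquad s=\frac jm\,\mathbb E\,(H_{M-1}-H_{j-1}), \tag{3}$$

$$\text{Model Two:}\qquad r=\mathbb E\,\frac jM=\int_0^1jt^{j-1}G(t)\,dt,\qquad s=\mathbb E\Big[\frac jM(H_{M-1}-H_{j-1})\Big]. \tag{4}$$

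Neither quantity depends on the order of the remaining invitations.

Let $\theta$ be the $\mathbb Q$-probability that the next applicant to be invited is available, and put $c=\theta/(j+1)$. He declines with probability $1-\theta$, is available but not a candidate with probability $jc$, and is a candidate with probability $c$. Superscripts $0$ and $1$ refer to the history after he declines or is interviewed, respectively. Then

$$r=(1-\theta)r^0+jc\,r^1. \tag{5}$$

If $\theta$ is $0$ or $1$, we set the undefined one of $r^0,r^1$ equal to $r$. For a fixed order, the optimal $\mathbb Q$-probability $v$ of success from further search satisfies

$$v=(1-\theta)v^0+jc\,v^1+c\max\{v^1,r^1\}.$$

We will bound $v$ from below without solving this equation.

### 3.2. The 1/e Rule

**Lemma 3.1** *The function $G$ is log-concave on $(0,1]$. If both answers to the next invitation are possible, then $tG^1(t)\le G^0(t)\le G^1(t)$ for $0\le t\le1$.*

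**Proof** The conditional law of the uninvited applicants is strongly Rayleigh. Setting all the variables equal to $t$ shows that $G$ has no zeros in the upper half-plane. Its coefficients are non-negative, so its zeros are real and non-positive. Thus $G$ is a product of linear factors that are positive on $(0,1]$, and it is log-concave there. The same applies to $G^0$ and $G^1$.

Let $p\in(0,1)$ be the $\mathbb P$-probability that the next applicant is available. Keeping his variable separate, we see that $(1-p)G^0(t)+pwG^1(t)\ne0$ when $\operatorname{Im}w>0$ and $\operatorname{Im}t>0$. So $h=G^0/G^1$ satisfies $\operatorname{Im}h(t)\ge0$ whenever $\operatorname{Im}t>0$. A real rational function with this property has the form

$$h(t)=h_0+h_1t-\sum_k\frac{\gamma_k}{t+x_k},\qquad h_1\ge0,\quad \gamma_k>0.$$

Its poles are zeros of $G^1$, so $x_k\ge0$. Therefore $h$ is non-decreasing and concave on $(0,\infty)$. It is also positive there, with $h(1)=1$. It follows that $t\le h(t)\le1$ on $(0,1]$. ■

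**Lemma 3.2** *In both models, $r\le r^0\le r^1\le\frac{j+1}{j}\,r^0$.*

**Proof** If $\theta$ is $0$ or $1$, this follows from (5) and our convention. Otherwise, the first inequality follows from the last one and (5), so we prove the other two.

In Model Two, Lemma 3.1 gives

$$r^0\le\int_0^1jt^{j-1}G^1(t)\,dt=\mathbb E\,\frac{j}{j+X^1}\le\mathbb E\,\frac{j+1}{j+1+X^1}=r^1,$$

where $X^1$ has generating function $G^1$. It also gives

$$\frac{r^1}{j+1}=\int_0^1t^jG^1(t)\,dt\le\int_0^1t^{j-1}G^0(t)\,dt=\frac{r^0}{j}.$$

In Model One, comparing derivatives at $t=1$ in Lemma 3.1 gives $\nu^1\le\nu^0\le\nu^1+1$. Both inequalities then follow from $r^0=j/(j+\nu^0)$ and $r^1=(j+1)/(j+1+\nu^1)$. ■

If the number of further candidates had a Poisson distribution, we would have $s=-r\log r$. The next lemma says that the employer does at least this well. Its proof compares $X$ with a negative binomial variable. In Model Two this is the law that arises in the model of Bruss [7], where the number of further candidates is exactly Poisson.

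**Lemma 3.3** *In both models, $s\ge-r\log r$.*

**Proof** Put $\lambda=1/r-1$ and $\Gamma_\lambda(t)=(1+\lambda(1-t))^{-j-1}$. The substitution $y=t/(1+\lambda(1-t))$ maps $[0,1]$ onto itself. With $L(t)=\log\frac{t}{1-t}$, it gives

$$jt^{j-1}\Gamma_\lambda(t)\,dt=\frac{jy^{j-1}\,dy}{1+\lambda},\qquad L(t)=L(y)+\log(1+\lambda). \tag{6}$$

In particular, $\int_0^1jt^{j-1}\Gamma_\lambda(t)\,dt=1/(1+\lambda)$ for every $\lambda\ge0$.

*Model Two.* For integers $n\ge1$,

$$\int_0^1t^{n-1}L(t)\,dt=\frac{H_n}{n}-\frac1{n^2}=\frac{H_{n-1}}{n}.$$

Hence (4) can be written as

$$s=\int_0^1jt^{j-1}G(t)\,\big(L(t)-H_{j-1}\big)\,dt.$$

By (6), the same integral with $\Gamma_\lambda$ in place of $G$ equals $\log(1+\lambda)/(1+\lambda)=-r\log r$. By the choice of $\lambda$,

$$\int_0^1jt^{j-1}\big(G(t)-\Gamma_\lambda(t)\big)\,dt=0. \tag{7}$$

The function $\log G-\log\Gamma_\lambda$ is concave on $(0,1]$ and vanishes at $1$. So there is a $t_0\in[0,1]$ such that $G\le\Gamma_\lambda$ on $(0,t_0)$ and $G\ge\Gamma_\lambda$ on $(t_0,1)$. If $t_0$ is $0$ or $1$, then (7) forces $G=\Gamma_\lambda$ and we are done. Otherwise, since $L$ is increasing, (7) gives

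$$s+r\log r=\int_0^1jt^{j-1}\big(G(t)-\Gamma_\lambda(t)\big)\big(L(t)-L(t_0)\big)\,dt\ge0.$$

*Model One.* Here $\lambda=\nu/j$. By log-concavity, $G(t)\le e^{-\nu(1-t)}\le(1+\lambda(1-t))^{-j}$. Therefore

$$\mathbb E\,(H_{M-1}-H_{j-1})=\int_0^1t^{j-1}\frac{1-G(t)}{1-t}\,dt\ge\int_0^1t^{j-1}\frac{1-(1+\lambda(1-t))^{-j}}{1-t}\,dt.$$

As a function of $\lambda$, the last integral vanishes at $0$ and has derivative $\int_0^1jt^{j-1}\Gamma_\lambda(t)\,dt=1/(1+\lambda)$. So it equals $\log(1+\lambda)=-\log r$, and the claim follows from (3). ■

Define the *$1/e$ rule* as follows: **hire the first candidate at whom $r\ge1/e$.** In Model One with independent availability it is particularly simple. A candidate at the $j$-th interview is hired if $(e-1)j$ is at least the sum of the $p_i$ over the applicants not yet invited.

**Theorem 3.4 (The $1/e$ law.)** *Let $B$ be strongly Rayleigh. In both models and under every non-anticipating order, the $1/e$ rule succeeds with probability at least $\mathbb P(A)/e$. That is, it succeeds with probability at least $\mu/(eN)$ in Model One and at least $\mathbb P(M\ge1)/e$ in Model Two. The constant $1/e$ cannot be increased.*

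**Proof** At a history with $j\ge1$, let $u$ be the $\mathbb Q$-probability of success if everyone so far has been rejected and the rule is followed from now on. We claim that

$$u\ge\varphi(r),\qquad\text{where}\quad\varphi(r)=\begin{cases}1/e,&r<1/e,\\ -r\log r,&r\ge1/e.\end{cases} \tag{8}$$

Suppose first that $r\ge1/e$. By Lemma 3.2, $r$ never decreases, so the rule hires the next candidate. Thus $u=s$, and (8) is Lemma 3.3. This covers all histories with no applicants left, since $r=1$ there.

Now let $r<1/e$ and use induction on the number of applicants left. Condition on the choice of the next applicant, and put

$$x=(er^0-1)^+,\qquad y=(er^1-1)^+.$$

By Lemma 3.2, $x\le y$. Since $(1+z)\log(1+z)\le z+z^2/2$ for $z\ge0$, we have

$$e\varphi(r^0)\ge1-x^2/2,\qquad e\varphi(r^1)\ge1-y^2/2.$$

Suppose the next applicant is a candidate. If $r^1\ge1/e$, he is hired, which gives $r^1=(1+y)/e$. If $r^1<1/e$, he is rejected, which by induction gives at least $1/e=(1+y)/e$. Applying the induction hypothesis to the other two outcomes, and using $(1-\theta)+jc+c=1$, we obtain

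$$eu\ \ge\ 1+cy-\tfrac12\big[(1-\theta)x^2+jc\,y^2\big]\ \ge\ 1+cy-\tfrac y2\big[(1-\theta)x+jc\,y\big]. \tag{9}$$

We show that the last bracket is at most $c$. If $x>0$, then $y>0$, and (5) gives

$$(1-\theta)(1+x)+jc(1+y)=er<1=(1-\theta)+jc+c,$$

as required. If $x=0$, then $er^1\le\frac{j+1}{j}er^0\le1+1/j$ by Lemma 3.2, so $jcy\le c$. In both cases (9) gives $eu\ge1+cy/2\ge1$. This proves (8).

Under $\mathbb Q$ there is always a first interviewee, and he is a candidate. Either $r\ge1/e$ and he is hired, or $r<1/e$ and the search continues with $u\ge1/e$. The bound now follows from (2). The constant is sharp because $V_N\to1/e$ when everyone is available. ■

### 3.3. Example

Take the decreasing order in Section 2.3. At the first interview $r=7/16>1/e$, so the $1/e$ rule hires at once. It succeeds with probability $14/32$, against the optimal $15/32$. The rule is therefore not optimal in general.

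Some assumption on the dependence is needed in Theorem 3.4. Let $M$ be uniform on $\{1,\dots,N\}$, let the available applicants be $1,\dots,M$, and invite them in the order $1,\dots,N$. The first refusal merely announces that the search is over. Model Two is then the problem of Presman and Sonin [15], whose value tends to $2e^{-2}<1/e$.

### 3.4. Asymptotics and Numerical Results

From now on, availability is independent and the order is fixed. Let $p_n$ now denote the probability for the $n$-th applicant invited. Let $\ell$ be the least index with $p_1+\dots+p_\ell\ge\mu/e$, and put

$$\sigma^2=\sum_{n>\ell}p_nq_n.$$

This is the variance that is still unresolved at about the time the employer becomes willing to hire. Let $W$ be the optimal probability of success.

**Theorem 3.5** *For independent availability and any fixed order, in both models,*

$$\frac{W}{\mathbb P(A)}=\frac1e+\frac{(e-1)\mu-\sigma^2}{2e\mu^2}+O(\mu^{-3/2})\qquad(\mu\to\infty). \tag{10}$$

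*The implied constant is independent of $N$, of the $p_n$ and of the order. The same expansion holds with $W$ replaced by the probability of success of the $1/e$ rule.*

**Proof** After $n$ invitations, let $j_n$ be the number of interviews. Let $\nu_n$ and $\sigma_n^2$ be the mean and variance of the number of available applicants left. Put $m_n=j_n+\nu_n$ and $D_n=ej_n-m_n$.

We have $D_0=-\mu$ and $D_N\ge0$, and the increments of $D_n$ lie in $[0,e]$. Let $\tau$ be the first $n$ with $D_n\ge-e$. For $\mu>e$ this gives $-e\le D_\tau<0$.

*Step 1: nobody is hired before $\tau$.* At any history with $j\ge1$,

$$\frac jm\le r\le\frac jm+\frac1m. \tag{11}$$

In Model One this is clear from (3). In Model Two it follows from the identity

$$\frac jM=\frac jm-\frac{j(M-m)}{m^2}+\frac jM\cdot\frac{(M-m)^2}{m^2},$$

since $j\le M$ and $\operatorname{Var}X\le m$.

Before $\tau$, (11) gives $r<1/e$, and then $v\ge u\ge1/e>r$ by (8). So neither the optimal strategy nor the $1/e$ rule hires before $\tau$.

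*Step 2: expansion of $s$ at $\tau$.* In Steps 2 and 3, write $j=j_\tau$ and $m=m_\tau$, and suppose that $m$ is large. Then $j=m/e+O(1)$ and $M\ge j$. Conditionally on the history, $\mathbb E|M-m|^3=O(m^{3/2})$. Uniformly in $M\ge j$,

$$H_{M-1}-H_{j-1}=\log\frac Mj+\frac12\Big(\frac1j-\frac1M\Big)+O(j^{-2}).$$

Thus $s=\mathbb EF(M)+\mathbb EK(M)+O(m^{-2})$, where in Model Two

$$F(z)=\frac jz\log\frac zj,\qquad K(z)=\frac{j}{2z}\Big(\frac1j-\frac1z\Big).$$

In Model One, the leading factor $j/z$ in both functions is replaced by $j/m$. In either case,

$$F(m)=\frac1e+O(m^{-2}),\qquad F''(m)=-\frac1{em^2}+O(m^{-3}),\qquad K(m)=\frac{e-1}{2em}+O(m^{-2}).$$

Also, $F'''=O(m^{-3})$ and $K'=O(m^{-2})$ on $[j,\infty)$. Taylor's theorem gives

$$s=\frac1e+\frac{(e-1)m-\sigma_\tau^2}{2em^2}+O(m^{-3/2}). \tag{12}$$

*Step 3: both strategies obtain $s+O(m^{-2})$.* Let primes denote quantities at the next candidate after $\tau$, with the expressions below read as $0$ if there is none. Then

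$$v-s=\mathbb E_{\mathbb Q}(v'-r')^+,\qquad u-s=\mathbb E_{\mathbb Q}\big[(u'-r')\mathbf 1\{r'<1/e\}\big]\ge0,$$

where the inequality uses (8).

Suppose this candidate appears at interview $j+d$. An employer who was then told $M$ would face the classical problem, in which a cutoff rule is optimal [11]. For $j\le k\le M$,

$$\frac kM(H_{M-1}-H_{k-1})\le\frac kM\Big(\log\frac Mk+\frac1k\Big)\le\frac1e+\frac1j.$$

Hence $v'\le1/e+1/j$. On the other hand, by (11) and $D_\tau\ge-e$,

$$r'\ge\frac{j+d}{m+d}\ge\frac1e+\frac{(e-1)d-e}{e(m+d)}.$$

The last expression increases with $d$. So $(v'-r')^+=O(1/m)$ for all $d\ge1$. Moreover, $(v'-r')^+=0$ for $d\ge7$ when $m$ is large, because $(7(e-1)-e)/e>e$. The event $d\le6$ has probability at most $6/j$. Therefore

$$s\le u\le v\le s+O(m^{-2}).$$

It remains to account for invitation $\tau$ itself. Given the answers up to $\tau$, it produces a candidate with probability at most $1/j$. By (11) and (12), $r-s=O(1/m)$, so the decision about him changes the result by $O(m^{-2})$. Hence, given the answers up to $\tau$, both strategies succeed with $\mathbb Q$-probability $s+O(m^{-2})$.

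*Step 4: averaging.* Let $\Delta=\max_n|m_n-\mu|$. The process $m_n-\mu=\sum_{i\le n}(B_i-p_i)$ is a $\mathbb P$-martingale, so Doob's inequality gives $\mathbb E\Delta^4=O(\mu^2)$. For $\mu\ge1$, the density of the law of $B$ under $\mathbb Q$ with respect to $\mathbb P$ is at most $2+\Delta/\mu$ in both models. Hence

$$\mathbb Q(\Delta>\mu/2)=O(\mu^{-2}),\qquad \mathbb E_{\mathbb Q}\Delta=O(\mu^{1/2}).$$

On the event $\Delta\le\mu/2$, we have $m_\tau\ge\mu/2$, so Steps 2 and 3 apply. Furthermore,

$$\nu_\tau=(1-1/e)m_\tau+O(1),\qquad \nu_\ell=(1-1/e)\mu+O(1).$$

It follows that $|\sigma_\tau^2-\sigma^2|\le|\nu_\tau-\nu_\ell|=O(\Delta+1)$. So on this event, (12) differs from the right-hand side of (10) by $O((\Delta+1)\mu^{-2}+\mu^{-3/2})$. Taking $\mathbb Q$-expectations and using (2) proves the theorem. ■

**Corollary 3.6 (The price of a bad order.)** *For independent availability, let $W^\uparrow$ and $W^\downarrow$ be the optimal probabilities of success under the increasing and decreasing orders. In both models,*

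$$0\le\frac{W^\uparrow-W^\downarrow}{\mathbb P(A)}\le\frac1{2e^2\mu}+O(\mu^{-3/2}),$$

*and the constant $1/(2e^2)$ cannot be reduced.*

**Proof** The lower bound follows from Theorem 2.2. The total variance $\sum_np_nq_n$ does not depend on the order, and $0\le\sum_{n\le\ell}p_nq_n\le\mu/e+1$. So the two values of $\sigma^2$ differ by at most $\mu/e+1$, and (10) gives the upper bound.

For sharpness, take $k$ applicants who are certainly available and $k^2$ who are each available with probability $1/((e-1)k)$. The second group contributes exactly $\mu/e$ to $\mu$. Then $\sigma^2=0$ under the increasing order and $\sigma^2=\mu/e+O(1)$ under the decreasing order. Let $k\to\infty$. ■

When all the probabilities equal $p$, (10) becomes

$$\frac{W}{\mathbb P(A)}=\frac1e+\frac{1}{2Np}\Big(1-\frac1e\Big)\Big(1-\frac{1-p}{e}\Big)+O\big((Np)^{-3/2}\big).$$

Table 1 compares this with the values that Ramsey computed by backward induction.

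| | $p=0.25$ | $p=0.5$ | $p=0.75$ | $p=1$ |
|---|---|---|---|---|
| $N=50$ | 0.3862 (0.3875) | 0.3782 (0.3785) | 0.3755 (0.3756) | 0.3742 (0.3743) |
| $N=100$ | 0.3770 (0.3773) | 0.3730 (0.3731) | 0.3717 (0.3717) | 0.3710 (0.3710) |

Table 1: The first two terms of the expansion, with the values for Model Two from [16, Table 2] in brackets.

## 4. Conclusion

When applicants are available independently, the employer should invite the doubtful ones first and keep the reliable ones for the end. This order resolves her uncertainty about the size of the field as early as possible, and it is optimal for every selection problem. In the two best choice models, a bad order can take her conditional probability of success below the classical value $V_N$, but never below $1/e$.

Several questions remain open. The $1/e$ rule uses the refusals, and we do not know whether Theorem 3.4 has an analogue for an employer who sees only the interviews. Corollary 3.6 is asymptotic, and the largest possible ratio $W^\uparrow/W^\downarrow$ over all independent laws is not determined here. Finally, we have assumed that availability says nothing about value. If the applicants who are least likely to come also tend to be the best, inviting them first has a cost, and a different argument is needed to find the optimal order.

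## References

[1] Abdel-Hamid A. R., Bather J. A. and Trustrum G. B. (1982) The secretary problem with an unknown number of candidates. J. Appl. Prob. **19**, 619–630.

[2] Agrawal S., Sethuraman J. and Zhang X. (2020) On optimal ordering in the optimal stopping problem. arXiv:1911.05096.

[3] Allaart P. C. and Islas J. A. (2016) A sharp lower bound for choosing the maximum of an independent sequence. J. Appl. Prob. **53**, 1041–1051.

[4] Blackwell D. (1953) Equivalent comparisons of experiments. Ann. Math. Statist. **24**, 265–272.

[5] Borcea J., Brändén P. and Liggett T. M. (2009) Negative dependence and the geometry of polynomials. J. Amer. Math. Soc. **22**, 521–567.

[6] Bruss F. T. (1984) A unified approach to a class of best choice problems with an unknown number of options. Ann. Prob. **12**, 882–889.

[7] Bruss F. T. (1987) On an optimal selection problem of Cowan and Zabczyk. J. Appl. Prob. **24**, 918–928.

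[8] Bruss F. T. (2003) A note on bounds for the odds theorem of optimal stopping. Ann. Prob. **31**, 1859–1861.

[9] Cowan R. and Zabczyk J. (1978) An optimal selection problem associated with the Poisson process. Theory Prob. Appl. **23**, 584–592.

[10] Derbazi Z. (2024) An optimal selection problem associated with the Poisson process. arXiv:2406.15616.

[11] Gilbert J. P. and Mosteller F. (1966) Recognizing the maximum of a sequence. J. Amer. Stat. Assoc. **61**, 35–73.

[12] Gnedin A. (2022) The best choice problem with random arrivals: how to beat the $1/e$-strategy. Stoch. Proc. Appl. **145**, 226–240.

[13] Hill T. P. (1983) Prophet inequalities and order selection in optimal stopping problems. Proc. Amer. Math. Soc. **88**, 131–137.

[14] Hill T. P. and Hordijk A. (1985) Selection of order of observation in optimal stopping problems. J. Appl. Prob. **22**, 177–184.

[15] Presman E. L. and Sonin I. M. (1972) The best choice problem for a random number of objects. Theory Prob. Appl. **17**, 657–668.

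[16] Ramsey D. M. (2016) A secretary problem with missing observations. Mathematica Applicanda **44**(1), 149–165.

[17] Smith M. H. (1975) A secretary problem with uncertain employment. J. Appl. Prob. **12**, 620–624.

[18] Tamaki M. (1991) A secretary problem with uncertain employment and best choice of available candidates. Oper. Res. **39**, 274–284.

[19] Zhang J. and Jaillet P. (2023) Secretary problems with random number of candidates: how prior distributional information helps. arXiv:2310.07884.
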